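\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Clustering from Sparse Pairwise Distances:\\ the Exact Threshold on High-Dimensional Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the clustering of $n$ uniform points on the unit sphere of $\RR^d$ when distances are measured only on the edges of a random graph of average degree $\alpha$. The clusters are regions of equal measure and arbitrary shape. For every sufficiently large fixed $d$, we prove that partial recovery is possible as $n\to\infty$ if and only if $\alpha>d$. Above this threshold it takes polynomial time. At or below it, the measurements carry asymptotically no information on the positions of a given pair of points. For every $d\ge3$, the threshold lies between $d-1$ and $d$. For large $d$, we also find the exact threshold of smooth noisy measurements that satisfy a one-dimensional inequality, such as inner products with Gaussian noise and their signs. The proof follows the gradient of the log-posterior through belief propagation.
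\end{abstract}

\section{Introduction}

\subsection{Problem and model}
A dataset $x_1,\dots,x_n$ can sometimes be clustered from only $O(n)$ random pairwise comparisons. Saade, Lelarge, Krzakala and Zdeborov\'a \cite{SLKZ} asked how many are needed. Their experiments use distances between points, while their theory treats the measurements as independent given the clusters. Distances do not behave this way, since all the measurements of an item depend on its position. Here we compute the threshold in a model that keeps the positions.

Let the $x_i$ be independent with the uniform law $\sigma$ on the unit sphere of $\RR^d$. Item $i$ gets a cluster $c_i\in[k]$ with law $\pi(\cdot|x_i)$. We assume that $\int\pi(a|x)\,d\sigma=1/k$ for all $a$, and that $\pi(\cdot|x)$ is not almost everywhere constant. Any partition of the sphere into $k\ge2$ sets of equal measure qualifies. Uniformity plays the role of the equal-degree assumption in block models: the neighborhood of an item does not give away its cluster.

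We observe an independent graph $G\sim\mathcal G(n,\alpha/n)$, and a measurement $s_{ij}$ on each edge. For \emph{exact distances}, $s_{ij}=\ip{x_i}{x_j}=1-\frac12|x_i-x_j|^2$. More generally, $s_{ij}$ is drawn from a density $K(\cdot|z)$ at $z=\sqrt d\,\ip{x_i}{x_j}$, independently for each edge. All parameters are known, and fixed as $n\to\infty$. The overlap of an estimate $\hat c$ is
\begin{equation}
\max_{\tau\in\mathfrak S_k}\frac{\frac1n\sum_i\ind(\tau(\hat c_i)=c_i)-\frac1k}{1-\frac1k}.
\end{equation}
\emph{Partial recovery} means that its expectation stays bounded away from zero. We call the data \emph{uninformative} if
\begin{equation}\label{uninf}
\EE\big\|\PP\big((x_1,x_2)\in\cdot\mid G,s\big)-\sigma\otimes\sigma\big\|_{\rm TV}\longrightarrow0 .
\end{equation}
In that case the second moment of $\frac1n\sum_i\ind(\hat c_i=a)(\ind(c_i=b)-\frac1k)$ tends to zero for all $a,b$, so every estimator has vanishing overlap.

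Let $t$ be the inner product of two independent uniform points, and $s$ its measurement. The threshold will be the Kesten--Stigum value
\begin{equation}\label{threshold}
\frac1{\alpha_*}=\EE\,w(s)^2,\qquad w(s)=\EE[t\mid s].
\end{equation}
For exact distances, $\alpha_*=d$.

\subsection{Motivation and related work}
For two clusters and conditionally independent measurements, the threshold $\alpha_c$ of \cite{SLKZ} is established by \cite{LMX,SM}. It is not the right value for distances. Applied to the within-cluster and between-cluster laws of $t$, the formula of \cite{SLKZ} reads $1/\alpha_c=\EE\,W(t)^2$, where $(k-1)W(t)=k\PP(c_1=c_2|t)-1$. For two hemispheres, $W=\frac2\pi\arcsin t$ and $\alpha_c\sim\pi^2d/4$. For clusters invariant under $x\mapsto-x$, a harmonic expansion gives $\alpha_c\ge(d+2)(d-1)/2$. We show that for large $d$ the true threshold is $d$ in both cases.

The problem is also one of rank-$d$ matrix completion. Its detection threshold was studied heuristically in \cite{SKZ}, and thresholds of spectral methods were proved in \cite{BCN,SM}. The criterion of \cite{SM} specializes here to $\alpha>d$. These results leave open whether some other method needs fewer entries, and our main contribution is this converse. Exact reconstruction from random distances is studied in \cite{BT,GIMPS,Zak}. Latent positions with weak recovery appear in \cite{XML}, and broadcasting of points of a sphere along a tree in \cite{EMP}. To our knowledge, matching bounds were not known for the present model.

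Tightness of the Kesten--Stigum bound is delicate even for finite alphabets. For the symmetric channel on a tree, it holds for three states and for four ferromagnetic states \cite{Sly,MSS,OAI}, and it fails for five or more \cite{Sly}. We follow Sly's plan of first showing that the posterior is nearly uniform, and then expanding to second order. The estimates have to be different here. An exact distance carries infinite information, $d$ of them determine a point, and at $\alpha=d$ half of the items have that many neighbors.

\subsection{Outline and main results}
\begin{theorem}\label{thm:exact}
Consider uniform points and exact distances.
\begin{itemize}
\item[(i)] For $d\ge3$ and $\alpha>d$, partial recovery is possible in polynomial time.
\item[(ii)] For $d\ge3$ and $\alpha<d-1$, the data are uninformative.
\item[(iii)] There is an absolute constant $d_0$ such that, for $d\ge d_0$, the data are uninformative for all $\alpha\le d$.
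\end{itemize}
\end{theorem}

The critical number of measurements is thus $nd/2$, about half the number of degrees of freedom of the dataset.

Call $K$ \emph{smooth} if it is positive, continuously differentiable in $z$, and $\sup_z\int K|\partial_z\log K|^{16}\,ds<\infty$. Let $\gamma,\gamma'$ be independent standard normal variables, let $z=\sqrt q\,\gamma+\sqrt{1-q}\,\gamma'$, and let $s\sim K(\cdot|z)$. Define the mutual information $I_K(q)=I(\gamma;s)$ and the constant $\beta=\EE\,(\EE[z|s])^2$. We assume that
\begin{equation}\label{criterion}
I_K(q)<-\tfrac\beta2\log(1-q)\qquad\text{for all }0<q<1 .
\end{equation}

\begin{theorem}\label{thm:noisy}
Let $K$ be smooth and satisfy (\ref{criterion}). There is $d_0(K)$ such that the following holds for uniform points in dimension $d\ge d_0(K)$. Partial recovery is possible in polynomial time if $\alpha>\alpha_*$, and the data are uninformative if $\alpha\le\alpha_*$. The assumptions hold for $s=z+\xi$ and for $s={\rm sign}(z+\xi)$, where $\xi\sim\mathcal N(0,v)$ and $v>0$.
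\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge d_0$, and let $X_1,\dots,X_n\in\RR^d\setminus\{0\}$ be i.i.d., rotation invariant and square integrable. Observe the diagonal of their Gram matrix, and each entry above it independently with probability $\alpha/n$. A given off-diagonal entry can be predicted with asymptotically smaller mean square error than by zero if and only if $\alpha>d$.
\end{corollary}

Sec.~\ref{sec:alg} gives the algorithm. Sec.~\ref{sec:tree} proves the impossibility statements. The proof does not give an explicit value of $d_0$.

\section{Algorithm}\label{sec:alg}
We use the following facts throughout. The spherical harmonics of degree $j$ form a space of dimension $N_j$, with $N_1=d<N_2\le N_3\le\cdots$ and $N_2=(d+2)(d-1)/2$. If $H$ is such a harmonic and $t=\ip xy$ for independent uniform $x,y$, then
\begin{equation}\label{funk}
\EE[H(x)\mid y,t]=C_j(t)H(y),\qquad \EE\,C_j(t)C_l(t)=\ind(j=l)/N_j .
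\end{equation}
Here $C_j$ is the Gegenbauer polynomial with $C_j(1)=1$.

In this section we assume only that $\alpha>\alpha_*$ and $\alpha_*<N_2$. The second condition holds for exact distances when $d\ge3$. It holds in Theorem~\ref{thm:noisy} for large $d$, since $d/\alpha_*\to\beta>0$ by dominated convergence. Constants in this section may depend on all the parameters.

\subsection{Weighted self-avoiding paths}
The first stage is the path counting method of \cite{Mas,MNS,HS}. Set aside a small fraction of the items, so that the $n'$ remaining ones, numbered $1,\dots,n'$, satisfy $\lambda=\alpha n'/(n\alpha_*)>1$. Let $\ell=\lceil\log n/\log\lambda\rceil$, and put
\[
Y_i=\frac{n'}{\lambda^{\ell}}\sum_{P}\prod_{e\in P}w(s_e).
\]
The sum is over self-avoiding paths of length $\ell$ in $G$ from $1$ to $i$, through the remaining items.

\begin{lemma}\label{lem:paths}
For $i\ne1$, $\EE\,Y_i\ip{x_1}{x_i}\to1$ and $\EE\,Y_i^2\le C$.
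\end{lemma}
\begin{IEEEproof}
By (\ref{funk}), the kernel $\mathsf K(x,y)=\alpha_*\EE[w(s)|x,y]$ has eigenvalue $0$ on constants and $1$ on linear functions. Its other eigenvalues have modulus at most $\sqrt{\alpha_*/N_2}<1$. This gives the first claim. The kernel $\alpha_*\EE[w(s)^2|x,y]$ is Markov. Both kernels are bounded with operator norm $1$, so all their powers are uniformly bounded pointwise.

Take two paths $P,P'$ with $a$ common edges. Suppose that $P'$ makes $j$ excursions, meaning subpaths that have no edge in $P$ and meet $P$ exactly at their ends. Given $P$, there are at most $(\ell+1)^{3j}(n')^{\ell-a-j}$ such $P'$. The union splits into at most $3j+1$ internally disjoint segments, each entirely shared or entirely unshared. Integrating out their inner vertices bounds the contribution of these pairs to $\EE Y_i^2$ by $Cn^{1-j}(C\ell^3)^j\lambda^{-a}$.

For $j=0$ we have $a=\ell$, and this is $O(1)$. The terms with $j\ge2$ sum to $o(1)$. For $j=1$, the shared edges form an initial and a final segment. The factor $\ell^3$ can then be replaced by $a+1$, and the sum over $a$ converges.
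\end{IEEEproof}

Color coding \cite{AYZ} approximates the $Y_i$ in polynomial time. Color the items at random with $\ell+1$ colors, and sum over paths with distinct colors by dynamic programming. After rescaling, this estimates $Y_i$ without bias and with second moment $n^{O(1)}$. Averaging $n^{O(1)}$ colorings makes the mean square error $o(1)$.

Let $\psi_i=Y_i\ind(|Y_i|\le L)/L$, with $L$ a large constant. By Lemma~\ref{lem:paths}, $\EE\,\psi_i\ip{x_1}{x_i}\ge1/(2L)$ for large $n$. Hence $V=\frac1{n'}\sum_i\psi_ix_i$ satisfies $|V|\le1$ and $\EE|V|\ge c>0$. Rotating all the points leaves the data unchanged, so $V/|V|$ is uniform given $|V|$.

\subsection{From paths to clusters}
Split the items set aside into $J$ equal layers. The items of the first stage form layer $0$. They are all \emph{good}, with values $\psi_i$. An item of a later layer is good if it has at least $R$ good neighbors in the previous layer. Its value is then the average of $\alpha_*w(s_{ij})\psi_j$ over $R$ of them, chosen at random. Goodness is independent of the positions, and each layer has a limiting positive fraction of good items.

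By the law of large numbers, applied layer by layer, a good item at $x$ in layer $J$ has conditional mean value $\frac1{n'}\sum_{i\le n'}\mathsf K^J(x,x_i)\psi_i+o(1)$. Its conditional variance is at most $\alpha_*^{2J}/R$. Moreover $\mathsf K^J(x,y)\to d\ip xy$ uniformly as $J\to\infty$. Taking $J$ and then $R$ large, the value is therefore as close as we wish to $d\ip xV$ in mean square.

Draw $\theta$ uniformly in $[-d,d]$. Put in cluster $1$ the good items of layer $J$ whose value exceeds $\theta$, and put all other items in cluster $2$. The quantity $b_a=\frac1n\sum_i\ind(\hat c_i=1)(\ind(c_i=a)-\frac1k)$ is a positive constant times
\[
\int_{\{d\ip xV>\theta\}}\Big(\pi(a|x)-\frac1k\Big)d\sigma(x)+\text{error},
\]
where the error is arbitrarily small in $L^1$. A function with zero integral on almost every cap vanishes, by the Cram\'er--Wold theorem. So for some $a$, the mean absolute value of the integral is at least $c'\EE|V|$, with $c'>0$ independent of $J$ and $R$. Since $\sum_ab_a=0$, the overlap is at least $\max_a|b_a|-o(1)$. This proves the positive parts of both theorems.

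\section{Properties of the posterior on the tree}\label{sec:tree}
An \emph{observation} of $x\sim\sigma$ is a random variable $O$ such that the joint law of $x$ and its posterior $f$ is invariant under the orthogonal group. Densities are taken with respect to $\sigma$. We write
\[
D=d-1,\qquad m=\EE[x|O],\qquad u=\EE|m|^2,\qquad h=I(x;O)=\EE\Ent f,
\]
where $\Ent f=\int f\log f\,d\sigma$. By invariance, $\EE[m|x]=ux$.

Let $y\sim\sigma$ be independent of $(x,O)$. It stands for the parent of $x$ in a tree. Put $t=\ip xy$, $z=\sqrt d\,t$ and $r^2=1-t^2$, and let $s$ be the measurement of $t$. Let $\cF$ be the $\sigma$-field generated by $(O,y,t)$. The \emph{message} is the posterior of $y$ given $(O,s)$. The projections on $x^\perp$ and $\{x,y\}^\perp$ are $\Pi_x$ and $\Pi_{xy}$. For a matrix, $|\cdot|$ is the operator norm, and $\|\cdot\|_p$ is always the $L^p$ norm of $|\cdot|$.

From now on, constants do not depend on $d$, and $o(\cdot)$ refers to $d\to\infty$. We often use that $r^{-2}=1+O(1/d)$ in each $L^p$, and that
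\begin{equation}\label{iso}
\|\ip Wy\|_p\lesssim\|W\|_p/\sqrt d\qquad\text{for any vector }W=W(x,O).
\end{equation}

\subsection{Information carried by one distance}
Let $P_yf$ be the average of $f$ over the rotations that fix $y$. It is the density of $\ip xy$ under $f$, relative to its law under $\sigma$. Thus $h':=I(t;O|y)=\EE\Ent(P_yf)$. Let $f_\tau=e^{\tau\Delta}f$ be the heat flow. The next proof uses the method of Carlen, Lieb and Loss \cite{CLL}.

\begin{lemma}\label{lem:contract}
If $\Ent f<\infty$, then $\delta(f)=\frac1D\Ent f-\int\Ent(P_yf)\,d\sigma(y)$ satisfies $\delta(f)\ge\delta(f_\tau)\ge0$. In particular $h'\le h/D$. For a second independent point $y'$, with $t'=\ip x{y'}$ and $d\ge3$,
\begin{equation}\label{two}
I(t,t';O\mid y,y')\le h/D+h/(D-1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The operator $P_y$ commutes with the heat flow, and with the derivative $\partial_\theta$ in the polar angle from $y$. By Cauchy--Schwarz,
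\[
\int\frac{|\nabla P_yf_\tau|^2}{P_yf_\tau}\,d\sigma\le\int\frac{(\partial_\theta f_\tau)^2}{f_\tau}\,d\sigma .
\]
At a fixed point, the direction of a uniform $y$ is uniform in the $D$-dimensional tangent space. So the right side averages to $\frac1D\int|\nabla f_\tau|^2/f_\tau$. Since $\partial_\tau\Ent f_\tau=-\int|\nabla f_\tau|^2/f_\tau$, the function $\delta(f_\tau)$ is nonincreasing. Its limits at $0$ and $\infty$ are $\delta(f)$ and $0$.

Given $(y,t)$, the point $x$ is uniform on a sphere of dimension $D-1$, and $I(x;O|y,t)\le h$. The same inequality on that sphere, with the chain rule, gives (\ref{two}).
\end{IEEEproof}

When $f\in W^{1,1}$, the \emph{score} of $O$ is the tangent vector $\zeta=\nabla\log f(x)$. Integrable scores obey two standard rules. If $O'$ is obtained from $O$ by processing or adding noise, its score is $\EE[\zeta|x,O']$. Scores of observations that are independent given $x$ add.

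\begin{lemma}\label{lem:score}
Suppose that $\zeta\in L^2$ and $d$ is large. Let $A=\EE[xx^{T}|O]-I/d$. Then
\begin{equation}\label{stein}
\EE[\zeta|O]=Dm,\qquad\EE[\zeta x^{T}|O]=dA,\qquad r^2\,\EE[\Pi_{xy}\zeta|\cF]=(d-2)\,\EE[\Pi_yx|\cF].
\end{equation}
The score of $(O,t)$, as an observation of $y$, is
\begin{equation}\label{edge}
\zeta'=\EE\big[t\zeta-\ip\zeta yx\,\big|\,\cF\big]=r^{-2}\,\EE\big[\big((d-2)t-\ip\zeta y\big)\Pi_yx\,\big|\,\cF\big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
For a smooth tangent field $X$, we have $\EE[\ip\zeta X|O]=-\EE[\dv X|O]$. The fields $\Pi_xa$ and $\ip bx\Pi_xa$ have divergences $-D\ip ax$ and $\ip ab-d\ip ax\ip bx$. This gives the first two identities. The third is the first one on the sphere $\{x:\ip xy=t\}$, which has radius $r$ and dimension $d-2$.

The map from $f$ to the posterior of $y$ commutes with rotations. Hence $\ip{\zeta'}{\Omega y}=\EE[\ip\zeta{\Omega x}|\cF]$ for every antisymmetric $\Omega$. Taking $\Omega=ay^T-ya^T$ with $a\perp y$ gives the first form of (\ref{edge}). The second follows from (\ref{stein}) and the identity $t\zeta-\ip\zeta yx=t\Pi_{xy}\zeta-r^{-2}\ip\zeta y\Pi_yx$.
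\end{IEEEproof}

\subsection{The limiting posterior}
Take a Poisson$(\alpha)$ Galton--Watson tree, with independent uniform points on its vertices and measurements on its edges. The posterior of the root at \emph{horizon} $\ell$ is its law given the tree, the measurements and all points at depth at least $\ell$. It is a backward martingale, so it converges weakly to a limit $f$. We consider three settings:
\begin{itemize}
\item[(a)] exact distances, $d\ge3$ and $\alpha<d-1$;
\item[(b)] exact distances, $d$ large and $\alpha=d$;
\item[(c)] $K$ as in Theorem~\ref{thm:noisy}, $d$ large and $\alpha=\alpha_*$.
\end{itemize}

\begin{lemma}\label{lem:limit}
In each setting, the convergence holds in expected total variation, and $h<\infty$. The limit $f$ is the posterior given $O=(s_c,f_c)_c$, where $c$ runs over the children of the root and $f_c$ is the limit for the subtree of $c$. In (b) and (c), we also have $\zeta\in L^{16}$ and $h\lesssim d\log d$.
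\end{lemma}
\begin{IEEEproof}
In (c), reveal the point $x$ itself. By smoothness, the message then has a score of $L^{16}$ norm $O(\sqrt d)$. The logarithmic Sobolev inequality $\Ent g\le\frac1{2D}\int|\nabla g|^2/g$ \cite{BGL} shows that it carries information $O(1)$. Both bounds persist when less is revealed.

For exact distances, fix $b=2$, or also $b=100$ in case (b). Call a vertex \emph{frozen} if it has depth $\ell$, or has smaller depth and more than $d-b$ frozen children. The probability $p_\ell$ that the root is frozen satisfies
\[
p_{\ell+1}=\PP\big({\rm Poi}(\alpha p_\ell)>d-b\big)\le\min\Big\{\frac{\alpha p_\ell}{d-b+1},\frac{(\alpha p_\ell)^2}{(d-b+1)(d-b)}\Big\}.
\]
In (b) we have $p_1\le2/3$. So in both cases $p_\ell$ tends to zero doubly exponentially.

Condition on the tree and reveal all frozen points. Consider an unfrozen vertex with point $x$ and parent $y$. Let $U$ be the span of the points of its frozen children, and let $O'$ be the data from its other children.

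Take $b=2$. By revealing inner products with more uniform points, we may assume that $\dim U=d-2$. Given these data and $y$, the variable $t$ is a known number plus $|\Pi_{U}x|\,|\Pi_{U}y|\cos\phi$. Here $\Pi_U$ projects on $U^\perp$ and $\phi$ is uniform. The mean differential entropy is at least $-\log d-C$, so these data carry information $O(\log d)$ on $y$. Conditional independence shows that $O'$ adds at most $I(x;O')$. By induction, the message of an unfrozen root carries information $O(|T_\ell|\log d)$, where $T_\ell$ is the tree up to depth $\ell$.

Take $b=100$, and suppose that $O'$ has score $\zeta_0$. Let $\omega$ be the projection of $y$ on $(U+\RR x)^\perp$. Move $y$ along a smooth field $Y$, and move $x$ along $X=-\ip Yx\,\omega/|\omega|^2$. This preserves $t$ and the projection of $x$ on $U$. Integration by parts shows that the score of the message, in the direction $Y$, is a conditional expectation of $\dv_xX+\ip{\zeta_0}X$. This quantity is bounded by
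\[
C_d\,|Y|\,(1+|\zeta_0|)\,|\omega|^{-2}\,|\Pi_Ux|^{-1}.
\]
The singular set has codimension at least $99$, so it produces no boundary term. The product of the last two factors is in $L^{16}$ and is independent of $(x,O')$. By induction, the message of an unfrozen root has a score of $L^{16}$ norm at most $(C_d')^{\ell}|T_\ell|$.

Apply these bounds at the first horizon where the root is unfrozen. All later horizons reveal less. The moments of $|T_\ell|$ grow only exponentially, so the decay of $p_\ell$ makes both bounds finite after averaging over the tree.

In all settings, then, each message has a density from some horizon on. These densities are a backward martingale and converge in $L^1$. The messages of the children are independent given the root, so their normalized product converges too. This proves the first assertions, and gives $\zeta\in L^{16}$ by additivity.

Finally, $h\le\alpha I(y;O,s)$ gives $h\lesssim d$ in (c). In (b), condition on the number $j$ of children. The message carries information $O(\log d)$ if $j\le d-2$, and at most $jh'/D$ otherwise, by Lemma~\ref{lem:contract}. Since $\EE[j\ind(j\ge d-1)]\le2D/3$, we get $h'\lesssim\log d$, and $h\le dh'$.
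\end{IEEEproof}

In setting (a), we now have $h\le\alpha h'\le\alpha h/D$ with $h<\infty$. Hence $h=0$ and $f=\sigma$.

In (b) and (c), we have $\alpha\EE w^2=1$ and $d\le\alpha\lesssim d$. Define the linear estimator
\[
B=\sum_cw(s_c)\,m_c .
\]
By (\ref{funk}), $\EE[B|x]=ux$. The Poisson variance formula gives $\EE|B|^2=u+u^2$. As $\EE\ip Bm=\EE\ip Bx=u$, we obtain
\begin{equation}\label{key}
\|m-B\|_2=u .
\end{equation}
We will show that the left side is $o(u)$, which forces $u=0$.

We use Rosenthal's inequality in Hilbert space \cite{Pin}. For a Poisson$(\alpha)$ number of vectors $W_c$ that are i.i.d.\ and centered given $x$, with norms whose law does not depend on $x$, it gives
\begin{equation}\label{ros}
\Big\|\sum_cW_c\Big\|_p\lesssim\sqrt d\,\|W\|_2+d^{1/p}\|W\|_p .
\end{equation}
A tangent vector at $x$ whose joint law with $x$ is invariant is automatically centered given $x$.

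Put $\eps=\|\zeta\|_2/d$. By (\ref{edge}) and (\ref{iso}), $\|\zeta'\|_{16}\lesssim\|\zeta\|_{16}/\sqrt d$. The score $\zeta$ is the sum of the scores of the messages, so (\ref{ros}) gives $\|\zeta\|_{16}\lesssim\|\zeta\|_2+d^{1/16-1/2}\|\zeta\|_{16}$. The last term is finite and can be absorbed. With (\ref{stein}) and (\ref{ros}), this yields
\begin{equation}\label{moments}
\|\zeta\|_{16}\lesssim d\eps,\qquad\|m\|_{16}\lesssim\eps,\qquad\|B\|_{16}\lesssim\eps .
\end{equation}

\subsection{The limit is nearly uniform}
\begin{proposition}\label{prop:small}
Let $M=\EE[xx^T|\cF]$. In (b) and (c), we have $\EE|M|=o(1)$, $\eps=o(1)$ and $h=o(d)$.
\end{proposition}
\begin{IEEEproof}
Let $x_\tau$ be obtained from $x$ by running the diffusion with generator $\Delta$ for time $\tau$, and put $\vartheta=e^{-D\tau}$. The heat flow multiplies harmonics of degree $j$ by at most $\vartheta^j$. We first show that
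\begin{equation}\label{coarse}
I(x_\tau;O)=o(d\vartheta^2),
\end{equation}
with $\vartheta^2=d^{-1/2}$ in (b) and $\vartheta^2=1/2$ in (c).

\emph{Setting (b).} Split the children into two groups by fair coins, giving observations $O_1$ and $O_2$. Then
\[
h=I(x;O_1)+I(x;O_2)-I(O_1;O_2)\le dh'-I(O_1;O_2).
\]
Since $h=Dh'+D\,\EE\delta(f)$, this gives
\begin{equation}\label{budget}
I(O_1;O_2)+D\,\EE\delta(f)\le h'\lesssim\log d .
\end{equation}
Let $m_i=\EE[x|O_i]$ and $a=\EE|m_i|^2$. Comparison with the linear estimator gives $a\ge(u/2)^2/(u/2+u^2/4)\ge u/3$. We have $\EE\ip{m_1}{m_2}=a^2$. If $O_1$ and $O_2$ were independent, we would have $\EE e^{\theta\ip{m_1}{m_2}}\le e^{\theta^2/2d}$. The variational formula for relative entropy therefore gives $I(O_1;O_2)\ge da^4/2$, and so $u=o(1)$.

The degree-$j$ component of a probability density has squared $L^2$ norm at most $N_j$, and exactly $d|m|^2$ for $j=1$. Bounding entropy by $\chi^2$ and using (\ref{funk}), we get $\EE\Ent(P_yf_\tau)\le\vartheta^2u+2\vartheta^4$. By Lemma~\ref{lem:contract} and (\ref{budget}),
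\[
I(x_\tau;O)\le D\,\EE\delta(f)+D(\vartheta^2u+2\vartheta^4)=o(d\vartheta^2).
\]

\emph{Setting (c).} We add a weak Gaussian observation, as in \cite{Eld}. Let $O^+=(O,\sqrt a\,x+N)$, with $N$ standard normal in $\RR^d$. Let $m^+$ and $\Sigma$ be the posterior mean and covariance, and $q=|m^+|^2$. Since $\partial_a\EE\,{\rm tr}\,\Sigma=-\EE\,{\rm tr}\,\Sigma^2$, some $a\le\sqrt d$ has $\EE\,{\rm tr}\,\Sigma^2\le d^{-1/2}$. Also $I(x;O^+)\le h+a/2$.

The function $\big(\sqrt{1-q}/(1-\ip{m^+}x)\big)^D$ is the Jacobian of a conformal map of the sphere, hence a density. Comparing the posterior with it and using Jensen's inequality gives
\[
-\tfrac D2\,\EE\log(1-q)\le h+\tfrac12\sqrt d .
\]
In the other direction,
\[
h\le\alpha I(s;O^+|y)=\alpha\big(I(z;s)-I(z;s|O^+,y)\big).
\]

For two posterior samples $x,x'$, the Gram matrix of $(m^+,x-m^+,x'-m^+)$ is ${\rm diag}(q,1-q,1-q)+o(1)$ in probability. Their inner products with $\sqrt d\,y$ are thus asymptotically independent normal variables. By the two-sample argument of \cite{DF}, the law of $z$ given $(O^+,y)$ is asymptotically $\mathcal N(\sqrt q\,\gamma,1-q)$, with $\gamma$ standard normal and independent of $q$.

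Pass to a subsequence along which $q$ converges in law to some $q_\infty$. The term $I(z;s)$ has limit superior at most its Gaussian value, by dominated convergence. That value is finite by the Gaussian logarithmic Sobolev inequality. As $K$ is continuous in total variation, mutual information is lower semicontinuous in the input law. Fatou's lemma now gives
\[
-\tfrac12\EE\log(1-q_\infty)\le\liminf h/d\le\limsup h/d\le\EE I_K(q_\infty)/\beta .
\]
By (\ref{criterion}), $q_\infty=0$. Hence $h=o(d)$, which implies (\ref{coarse}).

\emph{Both settings.} The $\chi^2$ bound gives $I(x;x_\tau)\le\log\sum_jN_j\vartheta^{2j}\le-d\log(1-\vartheta^2)\le d$. Apply Lemma~\ref{lem:contract} to the observation $(O,x_\tau)$:
\[
I(x_\tau;\cF)\le I(x_\tau;O)+I(t;O,x_\tau|y)\le I(x_\tau;O)+(h+d)/D=o(d\vartheta^2).
\]
Let $a$ be a top unit eigenvector of $M$. Harmonics of degree two are multiplied by $\vartheta^{2d/D}\ge\vartheta^2/2$, so $\EE\ip a{x_\tau}^2\ge\vartheta^2\EE|M|/2$. Since $\int e^{d\ip ax^2/4}d\sigma\le\sqrt2$, the variational formula gives $\frac d4\EE\ip a{x_\tau}^2\le I(x_\tau;\cF)+1$. Thus $\EE|M|=o(1)$.

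Recall that $|M|\le1$. The second form of (\ref{edge}) and Cauchy--Schwarz give
\[
\EE|\zeta'|^2\le\|M\|_2\,\big\|r^{-2}\big((d-2)t-\ip\zeta y\big)\big\|_4^2=o(d)\,(1+\eps^2).
\]
As $d^2\eps^2\le\alpha\EE|\zeta'|^2$, we get $\eps=o(1)$. The logarithmic Sobolev inequality then gives $h=o(d)$.
\end{IEEEproof}

\subsection{The limit is uniform}
\begin{proposition}\label{prop:zero}
In (b) and (c), $f=\sigma$ almost surely for all large $d$.
\end{proposition}
\begin{IEEEproof}
Suppose that $\eps>0$ along a sequence $d\to\infty$. We have no lower bound on $\eps$, so all errors must be measured relative to it. Define the residual scores
\[
\rho=\zeta-d\,\Pi_xm,\qquad\rho'=\zeta'-dt\,\Pi_ym,\qquad\rho''=\EE[\zeta'|O,y,s]-d\,w(s)\Pi_ym .
\]
Put $b=\sqrt d\,\ip my$, $\bar z=\EE[z|s]$, $\kappa={\rm Var}(z|s)$ and $\chi=\EE[z|O,y,s]-\bar z$. Then
\begin{equation}\label{rho2}
\rho''=\EE[\rho'|O,y,s]+\sqrt d\,\chi\,\Pi_ym .
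\end{equation}
For exact distances $\chi=\kappa=0$, and Steps 4 and 6 are not needed.

\emph{Step 1: the matrix $A$.} Let $S^2=\EE[|\zeta|^2|O]/d^2$. By (\ref{stein}), $|A|\le S(1/d+|A|)^{1/2}$, so $|A|\le2S/\sqrt d+S^2$. Hence $\|A\|_8=o(\eps)$. It follows that $\|\ip mx\|_4=o(\eps)$, and that $\EE[\rho|O]=dAm$ has $L^4$ norm $o(d\eps^2)$.

\emph{Step 2: one distance barely moves a conditional mean.} We claim that if $W=W(x,O)$ is a vector with $\EE[W|O]=0$, then
\begin{equation}\label{decor}
\|\EE[W|\cF]\|_3=o(\|W\|_4).
\end{equation}
Let $F(O,y,t)$ be a unit vector in the direction of $\EE[W|\cF]$. Let $F_0(O)$ be the integral of $F(O,y,\ip xy)$ against $\sigma\otimes\sigma$, and put
\[
F_1(O,x)=\int F(O,y,\ip xy)\,d\sigma(y)-F_0(O).
\]
Then $\|\EE[W|\cF]\|_1=\EE\ip W{F_1}\le\|W\|_2\|F_1\|_2$, and
\[
\|F_1\|_2^2=\EE\ip{F(O,y,t)-F_0}{F(O,y',t')-F_0}.
\]
If $x$ were independent of $O$, this would be at most $1/d$, by (\ref{funk}). By (\ref{two}) and Pinsker's inequality, the dependence changes it by $O(\sqrt{h/d})=o(1)$. Interpolation between $L^1$ and $L^4$ proves (\ref{decor}).

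\emph{Step 3: crossing an edge.} Substituting $\zeta=d\,\Pi_xm+\rho$ in (\ref{edge}) gives
\[
\rho'=-\sqrt d\,b\,\EE[\Pi_yx|\cF]+t\,\EE[\rho|\cF]-\EE[\ip\rho yx|\cF].
\]
By (\ref{stein}), $\|\EE[\Pi_yx|\cF]\|_8\lesssim\eps$. Also $\Pi_{xy}\zeta=d\,\Pi_{xy}m+\Pi_{xy}\rho$. So (\ref{stein}), (\ref{iso}) and Step 1 give
\[
\|\EE[\Pi_yx|\cF]-\Pi_ym\|_4\le o(\eps)+C\|\rho\|_4/d .
\]
The second term of $\rho'$ is controlled by Steps 1 and 2, with $W=\rho-\EE[\rho|O]$. The third has squared $L^2$ norm at most $\|M\|_2\|\ip\rho y\|_4^2=o(\|\rho\|_4^2/d)$. With $\Gamma=\sqrt d\,\eps^2+\|\rho\|_4/\sqrt d$, we obtain
\begin{equation}\label{rho1}
\|\rho'\|_4\lesssim\Gamma,\qquad\|\rho'+\sqrt d\,b\,\Pi_ym\|_2=o(\Gamma).
\end{equation}

\emph{Step 4: the size of $\chi$.} Let $\mu$ be the law of $z$, which is strongly log-concave uniformly in large $d$. Let $g$ be the density of $z$ given $(O,y)$, with respect to $\mu$. Since $P_y$ commutes with $\partial_\theta$,
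\[
\Lambda:=\partial_z\log g=\EE[\ip\zeta y|\cF]/(\sqrt d\,r^2).
\]
The variable $\ip\zeta y/r$ is independent of $t$, so $\|\Lambda\|_{16}\lesssim\eps$.

Let $\EE_0$ refer to the law under which $(z,s)$ is independent of $(O,y)$. Let $\EE_1$ refer to the average of this law and the true one. The $L^{16}$ Poincar\'e inequality for $\mu$, applied to $g^{1/16}$, gives $\EE_0|g^{1/16}-1|^{16}\lesssim\eps^{16}$. So $a=(g-1)/(g+1)$ satisfies $\EE_1a^{16}\lesssim\eps^{16}$.

Write $\mu_s$ for the law of $z$ given $s$. Bayes' rule reads
\begin{equation}\label{bayes}
\chi\int g\,d\mu_s=\int(z-\bar z)(g-1)\,d\mu_s .
\end{equation}
This rearranges to $\chi=\EE_1[(2(z-\bar z)-\chi)a\mid O,y,s]$. The moments of $z$ and $\bar z$ are bounded under both laws, and those of $\chi$ under the true law. H\"older's inequality gives $\|\chi\|_8\lesssim\eps$.

\emph{Step 5: combining the children.} Each child $c$ of the root gives a copy $\rho_c''$ of $\rho''$, with the root $x$ in the role of $y$. Let $Z=\sum_c\rho_c''$. Scores add, so $\zeta=d\,\Pi_xB+Z$. Taking the expectation given $O$ and using (\ref{stein}),
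\begin{equation}\label{vertex}
D(m-B)=\EE[Z|O]-dAB,\qquad\rho=Z+d\,\Pi_x(B-m).
\end{equation}
By (\ref{rho2}), (\ref{rho1}) and Step 4, $\|\rho''\|_4\lesssim\Gamma$ and $\|\rho''\|_2\le C\sqrt d\,\eps^2+o(\Gamma)$. Then (\ref{ros}) gives $\|Z\|_4\le Cd\eps^2+o(\|\rho\|_4)$. By Step 1, $\|AB\|_4=o(\eps^2)$. Inserting these in (\ref{vertex}) and absorbing the term $o(\|\rho\|_4)$, we get
\begin{equation}\label{closed}
\|\rho\|_4\lesssim d\eps^2 .
\end{equation}
In particular $\eps\le\sqrt u+C\eps^2$, so $\eps^2\le2u$.

\emph{Step 6: the form of $\chi$.} We have $\ip\zeta y=d\ip my-dt\ip mx+\ip\rho y$. So Step 1 and (\ref{closed}) give $\|\Lambda-b\|_1=o(\eps)$. The function $R=g-1-bz$ has $\mu$-mean zero and derivative $g(\Lambda-b)+b(g-1)$. By Step 4, $\EE_0|b(g-1)|\lesssim\eps^2$. Hence $\EE_0|\partial_zR|=o(\eps)$.

The density of $\mu$ satisfies $\int_{|z|}^\infty(1+z')\,d\mu(z')\lesssim\mu(z)$. By Fubini's theorem, $\EE_0(1+|z|)|R|=o(\eps)$. Now (\ref{bayes}) gives
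\[
(\chi-\kappa b)\int g\,d\mu_s=\int(z-\bar z)R\,d\mu_s-\kappa b\int(g-1)\,d\mu_s .
\]
Thus $\EE\big[|\chi-\kappa b|\,\ind(|\bar z|+\kappa\le L)\big]=o(\eps)$ for each fixed $L$. So $(\chi-\kappa b)/\eps$ tends to zero in probability. It is bounded in $L^8$, and therefore tends to zero in $L^4$.

\emph{Step 7: the contradiction.} Collecting (\ref{rho2}), (\ref{rho1}), (\ref{closed}) and Step 6,
\[
\rho''=-d(1-\kappa)\ip my\Pi_ym+o(\sqrt d\,\eps^2)\qquad\text{in }L^2 .
\]
Let $L=\eps^{-1/4}$. The main term has $L^4$ norm $O(\sqrt d\,\eps^2)$. We may therefore delete it on the event $\{\kappa>L\text{ or }|m|>L\eps\}$, which has probability $o(1)$. Let $Q=\sum_c(1-\kappa_c)m_cm_c^T$, summed over the children that remain. The errors are tangent and invariant, hence centered. Their variances add, and
\[
Z=-d\,\big(Qx-\ip x{Qx}x\big)+o(d\eps^2)\qquad\text{in }L^2 .
\]
The Poisson sum $\ip x{Qx}$ has mean $\bar q=O(\eps^2)$ and variance $O(\eps^4/d)$, by (\ref{iso}). As $Q$ is a function of $O$,
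\[
\EE[Z|O]=-d\,(Q-\bar qI)\,m+o(d\eps^2).
\]
The directions $\theta_c$ of the $m_c$ are independent and uniform. For $j$ such vectors, $\|\sum\theta_c\theta_c^T\|_4\lesssim1+j/d$ \cite{Ver}. Hence $\|Q\|_4\lesssim L^3\eps^2$, and $\|(Q-\bar qI)m\|_2\lesssim\eps^{9/4}=o(\eps^2)$.

By (\ref{vertex}), $\|m-B\|_2=o(\eps^2)=o(u)$. Since $u\ge\eps^2/2>0$, this contradicts (\ref{key}). So $\eps=0$ for large $d$, and $f$ is constant.
\end{IEEEproof}

\subsection{Proofs of the main results}
Fix $\ell$ and let $n\to\infty$. The ball of radius $\ell$ around item $1$ converges in law to the Galton--Watson tree, and with high probability it does not contain item $2$. Reveal all points at distance at least $\ell$ from item $1$. Since $G$ is independent of the points, the posterior of $x_1$ is then exactly the tree posterior at horizon $\ell$. In each of (a), (b) and (c), this tends to $\sigma$ in expected total variation as $\ell\to\infty$.

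So $x_1$ is asymptotically uniform given the data and $x_2$. By rotation invariance, $x_2$ is uniform given the data. This proves (\ref{uninf}). Smaller values of $\alpha$ follow by deleting edges at random. Together with Sec.~\ref{sec:alg}, this proves Theorem~\ref{thm:exact} and the general part of Theorem~\ref{thm:noisy}.

It remains to check the two examples, both of which are smooth. Put $a=1/(1+v)$. For $s=z+\xi$, we have $\beta=a$ and $I_K(q)=-\frac12\log(1-aq)$. Then (\ref{criterion}) follows from strict convexity.

For $s={\rm sign}(z+\xi)$, we have $\beta=2a/\pi$ and $I_K(q)=I_0(aq)$, where $I_0$ is the function for the noiseless sign. Let $\varphi$ and $\Phi$ be the normal density and distribution function, and $W_q$ a Brownian motion. It\^o's formula for the binary entropy of the martingale $\Phi(W_q/\sqrt{1-q})$ gives
\[
I_0'(q)=\frac1{2(1-q)}\,\EE\,\frac{\varphi^2}{\Phi(1-\Phi)}\Big(\frac{W_q}{\sqrt{1-q}}\Big)\le\frac1{\pi(1-q)} .
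\]
We used $(2\Phi(x)-1)^2\le1-e^{-x^2}$, which compares the Gaussian measure of a square with that of its circumscribed disc. Hence $I_K(q)\le-\frac1\pi\log(1-aq)$, and (\ref{criterion}) follows as before.

For Corollary~\ref{cor}, the diagonal gives the norms $|X_i|$, and the directions $x_i$ are uniform and independent of them. The best prediction of an entry is $|X_1||X_2|\,\EE[\ip{x_1}{x_2}|G,s]$. It tends to zero in $L^2$ for $\alpha\le d$, by (\ref{uninf}). It stays away from zero for $\alpha>d$, by Lemma~\ref{lem:paths}.

\section{Conclusion}
For uniform data on a sphere of large dimension, clustering from random distances becomes possible exactly when the average number of measurements per item exceeds the ambient dimension. The threshold does not depend on the number or the shape of the clusters, and it is reached in polynomial time. The same holds, with threshold (\ref{threshold}), for smooth measurements that satisfy (\ref{criterion}). We have not determined whether the threshold for exact distances equals $d$ for every $d\ge3$. Non-uniform data also remain open, since the measurements around an item then carry information on its position.

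\end{document}
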